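# AN AVERAGE-CASE DICHOTOMY FOR RESOURCE-CONSTRAINED PROJECT SCHEDULING WITH FIXED RESOURCES AND ACTIVITY CLASSES

Claude

*Autonomous unpublished manuscript*

This paper determines which distributions of activity data make project duration hard to minimize. Resource availabilities are fixed, and each activity draws its duration and its nonzero resource requirements independently from a fixed finite distribution. The distribution is called regular if an associated linear program has a unique dual optimum, and critical otherwise. Almost every distribution is regular. For each regular distribution, a branch-and-bound procedure with cutset dominance solves the problem exactly in polynomial average time, in the sense of Levin. This holds on random networks at every arc probability. It also holds on every banded network, in which nearby activities are unrelated, distant ones are ordered, and the remaining relations are arbitrary. For each critical distribution the opposite is true: unless NP = RP, no polynomial algorithm finds an optimal schedule on every banded network for even one percent of the data. On random networks with critical data, we locate the range of arc probabilities in which the procedure needs superpolynomial time.

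(PROJECT SCHEDULING; CUTSET DOMINANCE; AVERAGE-CASE COMPLEXITY; PHASE TRANSITIONS)

## 1. Introduction

We study the resource-constrained project scheduling problem. Activities with known durations and resource requirements are linked by precedence relations. They must be run without interruption, within constant resource availabilities, so that the project ends as early as possible. The problem is NP-hard (Blazewicz et al. 1983), even with two units of one resource, unit requirements and durations 1 or 2 (Ullman 1975).

Such results do not say which projects are hard. Demeulemeester and Herroelen (1992) solved a standard set of 110 problems in times with a small mean and a small variance, helped greatly by their cutset dominance rule. Kolisch et al. (1995) then generated small projects that were far harder. Herroelen and De Reyck (1999) reported phase transitions in solution time as network and resource parameters vary. The search for what separates easy projects from hard ones continues (Coelho and Vanhoucke 2020, Van Eynde and Vanhoucke 2022), and the proposed indicators have been validated by experiment.

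Proved results are scarce. Canon et al. (2019) obtained subexponential time for decomposable scheduling problems on almost all networks under the uniform distribution. Streeter and Smith (2006) showed that random job shops become easy in the two limits of the ratio of jobs to machines. For identical unit activities on a fixed number of machines, polynomial algorithms are now available on all networks (OpenAI 2026, Jansen 2026). We know of no earlier exact algorithm for the resource-constrained problem with polynomial average time at all network densities, and of no necessary and sufficient condition for random activity data to be easy.

This paper supplies both, for fixed resource availabilities and a fixed finite set of activity classes, each of which uses some resource. The condition is that a linear program have unique dual prices. When it holds, one procedure has polynomial average time on random networks of every density and on all banded networks (Theorem 3). When it fails, banded networks remain NP-hard, under randomized reductions, for almost all realizations of the data (Theorem 4). An arbitrarily small change in the distribution can therefore turn an intractable problem into a tractable one.

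The positive result rests on a balance. The networks have a scale $w$, which measures how many activities lie side by side. The expected number of cutsets is at most $ne^{O(w)}$. With unique prices, a bound that ignores the network is attained *exactly*, except with probability $O(ne^{-cw})$. Thus the search is expensive only when it is unlikely to be needed. With tied prices, random fluctuations keep shifting the bottleneck. A good schedule must then keep as many activities available as it can, and this is enough to encode a clique.

Several ingredients are borrowed. The search is a simplified form of that of Demeulemeester and Herroelen (1992). The linear program is of the kind used by Gilmore and Gomory (1961) and Mingozzi et al. (1998), and our lattice argument is of the kind used by Gomory (1965). The distinction between the interior and the boundary of a cone of packings governs waste in stochastic bin packing (Courcoubetis and Weber 1986). Backing a fast method with a rarely used exact one is standard (Dyer and Frieze 1989). Vertex and edge activities were used to encode cliques by Lenstra and Rinnooy Kan (1978).

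The next section describes the model and the procedure. §3 gives the running time results, and §4 concludes.

## 2. A Branch-and-Bound Procedure

There are $K$ resources with integer availability vector $b$, and $T$ *classes* of activities. Class $\tau$ has an integer duration $d_\tau\ge1$ and a nonzero integer requirement vector $r_\tau$ with $0\le r_\tau\le b$. Let $D=\max_\tau d_\tau$. The problem is

$$\min\ \max_i f_i \tag{1}$$

subject to

$$f_j-f_i\ge d_{\tau(j)},\qquad (i,j)\in H, \tag{2}$$

$$\sum_{i:\ f_i-d_{\tau(i)}<t\le f_i} r_{\tau(i)}\le b,\qquad t=1,2,\dots, \tag{3}$$

where

- $\tau(i)$ = class of activity $i$, for $i=1,\dots,n$,
- $f_i$ = integer finish time of activity $i$, with $f_i\ge d_{\tau(i)}$,
- $H$ = set of arcs of the network, each leading from a lower to a higher number.

The optimal value is denoted by OPT. The classes $\tau(i)$ are drawn independently of each other and of the network, according to a *mix* $\mu=(\mu_1,\dots,\mu_T)$ of positive probabilities.

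The availabilities, the classes and the mix are fixed while $n$ grows. Constants, including $c,C>0$ and those hidden in $O(\cdot)$, may depend on them. Inequalities and error terms for vectors apply to each coordinate, and $|v|$ is the sum of the absolute entries of $v$. For a set $X$ of activities, the vector $N(X)$ counts its members in each class. We write $N$ for the vector of the whole project.

### 2.1. *The Search Process*

For an integer vector $v\ge0$, let $F(v)$ be the minimum time needed for $v_\tau$ activities of each class $\tau$ when there are no arcs. The function $F$ is monotone and subadditive, and $F(N)\le\mathrm{OPT}$.

A *configuration* is a nonzero integer vector $\chi\ge0$ with $\sum_\tau\chi_\tau r_\tau\le b$. Let $L$ be the least common multiple of the durations. Keeping $\chi_\tau$ activities of each class in progress for $L$ periods completes $a_\tau=\chi_\tau L/d_\tau$ of them. We call the vector $a$ the *block* of $\chi$. For real $v\ge0$ define

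$$\Lambda(v)=\min\Big\{L\sum_a x_a:\ \sum_a x_a a=v,\ x\ge0\Big\}=\max_{y\in Y}\ y\cdot v, \tag{4}$$

where $Y=\{y\ge0:\ y\cdot a\le L\text{ for every block }a\}$.

The sign constraint in $Y$ is harmless. Replacing the negative entries of a dual solution by zero keeps it feasible, does not lower its value, and raises its value if $v$ is positive. Since $Y$ is a polytope, $\Lambda$ is convex, positively homogeneous and Lipschitz. Moreover,

$$\Lambda(v)\le F(v)\le\Lambda(v)+O(1). \tag{5}$$

For the first inequality, give weight $1/L$ to the block of the configuration in each period of a schedule. For the second, round $x$ down and run the $O(1)$ remaining activities singly.

DEFINITION. The mix $\mu$ is *regular* if $y\cdot\mu$ has a unique maximizer in $Y$. Otherwise it is *critical*.

A critical mix satisfies $(y-y')\cdot\mu=0$ for two distinct vertices of $Y$. The critical mixes therefore lie in finitely many hyperplanes and have measure zero.

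As an illustration, suppose that each class uses one unit of one resource. The mix is then regular exactly when a single resource has the largest expected load per unit of availability. In particular, every mix of durations on identical parallel machines is regular.

LEMMA 1. *There is a constant $C_0$ such that every integer $v\ge0$ has a decomposition $v=R+\sum_a x_a a$ in nonnegative integers with $|R|\le C_0$ and $F(v)=F(R)+L\sum_a x_a$. The value and the decomposition can be computed in time polynomial in $|v|$.*

LEMMA 2. *There is a constant $C_1\ge1$ with the following property. Suppose that the arcs inside a set $X$ involve at most $h$ activities, and that $X$ has at least $C_1h$ activities of every class. Then a schedule of $X$ that respects these arcs and has length $F(N(X))$ can be found in polynomial time.*

PROOFS. See Appendix 1.

These lemmas yield a starting schedule. For an integer $1\le s\le n$, cut the sequence $1,\dots,n$ into $g=\lfloor n/s\rfloor$ consecutive *windows* $W_1,\dots,W_g$. Each has $s$ activities, except that the last also takes the remainder. An activity is *tied* if an arc joins it to an activity in the same or a neighbouring window. Let $h_j$ be the number of tied activities in $W_j$.

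A *plan* consists of integer vectors $u_0,\dots,u_g\ge0$ with $u_0=u_g=0$. It advances untied activities with count vector $u_j$ from $W_{j+1}$ to stage $j$. All other activities stay in the stage of their own window. Stage $j$ then has count vector

$$v_j=N(W_j)-u_{j-1}+u_j .$$

The plan is *admissible* if the required untied activities exist and every entry of each $v_j$ is at least $C_1h_j$.

Every arc either joins two tied activities of one window or leads from an earlier stage to a later one. By Lemma 2, an admissible plan therefore gives a feasible schedule of length $\sum_jF(v_j)$. The best plan for a given $s$ is a shortest path in a graph with at most $(n+1)^T$ nodes per window.

If no plan attains $F(N)$, we search. A node consists of a time $t$ and a *state*. The state lists the set $PS$ of activities started before $t$ and the residual durations of those still in progress. A child starts a possibly empty set of activities at time $t$, within the precedence and resource constraints, and moves to time $t+1$.

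The set $PS$ is an *ideal*, meaning that it contains the predecessors of its members. It determines, and is determined by, its *cutset*: the activities outside $PS$ whose predecessors are all in $PS$. Let $Z$ be the number of ideals of the network. We need only the case of the cutset dominance rule in which the residual durations agree.

### 2.2. *The Algorithm*

*Step* 1. Tabulate $F(v)$ for all $v\le N$. Take the serial schedule as the incumbent. The length of the incumbent is denoted by $U$.

*Step* 2. For $s=1,\dots,n$, find a best admissible plan, if there is one, and update the incumbent if the plan improves it. If $U=F(N)$, stop.

*Step* 3. Put the node with $t=0$ and $PS=\varnothing$ on a stack.

*Step* 4. If the stack is empty, stop. Otherwise remove its top node. If $t+F(N-N(PS))\ge U$, or if the same state has been saved with a time at most $t$, repeat Step 4.

*Step* 5. If all activities are finished, make this schedule the incumbent. Otherwise save the state with time $t$ and put all children on the stack. Go to Step 4.

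The algorithm needs no knowledge of the mix or of how the network was generated.

THEOREM 1. *On every instance the algorithm returns an optimal schedule. Steps 1 and 2 take polynomial time, and the remaining steps take at most $Z$ times a polynomial in $n$.*

PROOF. See Appendix 1.

Put $\mu_{\min}=\min_\tau\mu_\tau$ and $\eta=\mu_{\min}/(8C_1)$. Call a network *$s$-loose* if, for window length $s$, every $h_j$ is at most $\eta s$.

THEOREM 2. *On any $s$-loose network, the probability that the algorithm does not stop in Step 2 is at most*

*(a) $Cne^{-cs}$ if the mix is regular;*

*(b) $Ce^{-cs^2/n}$ for any mix.*

PROOF. See Appendix 1.

### 2.3. *Numerical Example*

Take one resource with availability 3 and two classes of unit duration. A light activity needs one unit. A heavy activity needs two and has probability $\alpha$. The maximal blocks are $(3,0)$ and $(1,1)$, so $Y$ is given by $y\ge0$, $3y_1\le1$ and $y_1+y_2\le1$. The unique optimal price vector is $(1/3,2/3)$ for $\alpha<1/2$ and $(0,1)$ for $\alpha>1/2$. The only critical mix is $\alpha=1/2$.

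Consider twelve activities with requirements

$$2,2,2,1\ \mid\ 1,1,1,1\ \mid\ 2,1,1,1,$$

where each of the first four precedes each of the last four. The total requirement is 16, so $F(N)\ge6$. For $s=4$ no activity is tied. Running the windows separately takes $3+2+2=7$ periods. Advancing one light activity from the second window gives $3+1+2=6$, and the algorithm stops in Step 2.

## 3. Running Time Results

We consider two kinds of networks.

In the *random network* $G(n,p)$ of Barak and Erdős (1984), each pair $i<j$ is an arc independently with probability $p$. The value of $p$ may depend on $n$ in any way.

A network is *$\lambda$-banded* if there is an integer scale $1\le w\le n$ such that every arc $(i,j)$ has $j-i\ge w$, and there is a path from $i$ to $j$ whenever $j-i\ge\lambda w$. The scale, and all relations at distances between $w$ and $\lambda w$, may be chosen by an adversary before the classes are drawn.

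An algorithm has *polynomial average time* if there is a constant $A$ such that, for all $n$ and all $0<\varepsilon<1$, it stops within $A(n/\varepsilon)^A$ steps with probability at least $1-\varepsilon$. This is the tail form of the notion of Levin (1986). It does not require the expected time to be polynomial.

THEOREM 3. *Let the mix be regular. The algorithm has polynomial average time on $G(n,p)$, with a constant $A$ that does not depend on $p$. For each fixed $\lambda$ it also has polynomial average time on all $\lambda$-banded networks, with a constant $A$ that does not depend on the network.*

PROOF. See Appendix 1.

The next theorem shows that regularity cannot be dispensed with on banded networks, whatever algorithm is used.

THEOREM 4. *Let the mix be critical and let $\rho>0$ be fixed. Suppose that a polynomial-time algorithm, possibly randomized, returns on every 5-banded network a feasible schedule of length at most $\mathrm{OPT}+n^{1/3}$, with probability at least $\rho$ over the classes and its own random choices. Then NP = RP.*

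PROOF. See Appendix 1.

An exact algorithm with polynomial average time, cut off at the bound for $\varepsilon=1/2$, satisfies this hypothesis. Hence we have the following dichotomy.

COROLLARY. *Assume NP $\ne$ RP and fix $\lambda\ge5$. An exact algorithm with polynomial average time on all $\lambda$-banded networks exists if and only if the mix is regular.*

In the example of §2.3, these networks are thus intractable at $\alpha=1/2$ and tractable at every other $\alpha\in(0,1)$.

For a critical mix on a random network, the procedure passes from easy to hard and back to easy as the density falls.

THEOREM 5. *Let the mix be critical, let the network be $G(n,p)$, and put $w=1/p$. Each of the following holds with probability tending to one.*

*(a) If $w=O(\log n)$ or $w/\sqrt n\to\infty$, the algorithm runs in polynomial time.*

*(b) If $w/\log n\to\infty$ and $w/\sqrt n\to0$, then $\mathrm{OPT}\ge F(N)+cn/w$, and the algorithm saves at least $2^{w/5}$ states.*

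PROOF. See Appendix 1.

Unlike Theorem 4, the lower bound on time in part (b) concerns only this procedure. Table 1 collects the results.

TABLE 1. *Exact Solution with Fixed Resources and Classes*

| Network | Regular mix | Critical mix |
|---|---|---|
| $\lambda$-banded, fixed $\lambda\ge5$ | polynomial average time | hard for all algorithms unless NP = RP |
| Random, $1/p=O(\log n)$ | polynomial average time | polynomial\* |
| Random, $\log n\ll1/p\ll\sqrt n$ | polynomial average time | superpolynomial for this procedure\* |
| Random, $1/p\gg\sqrt n$ | polynomial average time | polynomial\* |

\* With probability tending to one.

## 4. Conclusions

With fixed resources and activity classes, one linear program decides whether banded projects with random data are tractable, assuming NP $\ne$ RP. If its prices are unique, cutset dominance and a resource bound together give polynomial average time, and they do so on random networks of every density as well. If its prices are tied, randomness in the data does not remove NP-hardness.

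The results are asymptotic. The exponents depend on the resources, the classes and the mix, and they may be large, so we make no claim about benchmark problems of present sizes. Three questions remain open: whether the random networks of Theorem 5(b) are hard for every algorithm, how far Theorem 3 extends to other networks, and what happens when availabilities grow with the project.

## Appendix 1

We use two standard inequalities. If $S_l$ is the sum of the first $l$ of $n$ independent variables with values in $[0,1]$, then $\Pr(\max_{l\le n}|S_l-\mathrm ES_l|\ge z)\le2e^{-2z^2/n}$ (Hoeffding 1963). A binomial variable with mean at most $z/e^2$ is at least $z$ with probability at most $e^{-z}$.

**PROOF OF LEMMA 1.** Without arcs, describe the situation at an integer time by the number of activities in progress for each class and each residual duration. These descriptions are the vertices of a finite directed graph. A transition represents one period and records how many activities of each class start at its beginning. Schedules correspond to closed walks through the empty description.

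Take an optimal schedule for $v$. It has no idle period, and its length is at least $|v|/|b|$. Split the transitions of its walk into simple cycles. If $|v|$ exceeds a suitable constant $C_0$, some cycle occurs more than $L$ times. Delete $L$ copies of it. The remaining transitions are balanced at each vertex and have the same support as before. They therefore form a closed walk through the empty description, which is a schedule for some vector $v'$.

Let the deleted cycle have $\ell$ periods, with configurations $\chi^1,\dots,\chi^\ell$. Around a cycle, the work started in each class equals the work done. One copy thus starts $\sum_t\chi^t_\tau/d_\tau$ activities of class $\tau$. Hence $v-v'$ is the sum of the blocks of $\chi^1,\dots,\chi^\ell$. We have shown that $F(v')\le F(v)-L\ell$, and subadditivity gives equality. The decomposition follows by induction.

Consequently $F(v)=L+\min_{a\le v}F(v-a)$ whenever $|v|>C_0$. This recursion and a finite table give the computation. ∎

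**PROOF OF LEMMA 2.** Put $C_1=C_0+\max_a|a|$ and decompose $N(X)$ by Lemma 1. Each class occurs in at least $h$ of the blocks, counted with multiplicity. We can therefore assign the activities involved in arcs, one at a time, to slots of their class in distinct blocks. Run these blocks in the order of the numbers of those activities. Then run the other blocks and an optimal schedule for $R$. Fill the unassigned slots with the remaining activities of the appropriate classes. ∎

**PROOF OF THEOREM 1.** The time bound for Steps 1 and 2 follows from §2.1, and a stop in Step 2 is correct because $F(N)\le\mathrm{OPT}$.

Suppose that the search ends with $U>\mathrm{OPT}$. Let $\sigma_t$ be the state of a fixed optimal schedule at time $t$. We claim that each $\sigma_t$ reaches Step 5 with a time at most $t$. This is true for $t=0$. If it is true for $t<\mathrm{OPT}$, then $\sigma_{t+1}$ is put on the stack with a time at most $t+1$. Its bound in Step 4 is at most OPT. So it reaches Step 5, unless the same state has already done so with no later time. The claim for $t=\mathrm{OPT}$ contradicts $U>\mathrm{OPT}$.

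At most $|b|$ activities are in progress at once. There are thus at most $Z(nD+1)^{|b|}$ states, each with at most $(n+1)^{|b|}$ children. A state is saved at most $nD$ times, since its saved times strictly decrease. ∎

**PROOF OF THEOREM 2.** By enlarging $C$ we may assume that $s$ exceeds any given constant. Let $0<\delta\le\mu_{\min}/8$, and consider the event

$$\big|N(W_j)_\tau-|W_j|\mu_\tau\big|\le\delta s\quad\text{for all } j,\tau. \tag{6}$$

Under (6), every plan with $0\le u_j\le s\mu/2$ is admissible. Indeed, each window has at least $s(\mu_\tau-\delta-\eta)\ge s\mu_\tau/2$ untied activities of class $\tau$. Each stage has at least $s(\mu_\tau/2-\delta)\ge C_1\eta s$ activities of that class. It remains to find such a plan with $\sum_jF(v_j)\le F(N)$.

(a) Let $y$ be the unique optimal price vector. Call a block *tight* if $y\cdot a=L$. Let $\Gamma$ be the cone and $\mathcal L$ the lattice generated by the tight blocks.

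The mix lies in the interior of $\Gamma$. Otherwise some $z\ne0$ would satisfy $z\cdot\mu\ge0$ and $z\cdot a\le0$ for all tight $a$. For small $\varepsilon>0$, the vector $y+\varepsilon z$ would be a second optimal dual solution, and it would lie in $Y$ by the remark after (4). It follows that $\mathcal L$ has full rank and contains $Q\mathbb Z^T$ for some positive integer $Q$.

Next, there is a fixed vector $v^0$ such that

$$F(v)\le y\cdot v\quad\text{for all } v\in\mathcal L\cap(v^0+\Gamma). \tag{7}$$

To see this, consider the finitely many lattice points that are combinations of tight blocks with coefficients in $[0,1)$. Fix a representation of each as an integer combination of tight blocks, and let the integer $J$ bound the absolute values of all coefficients used. Let $v^0$ be $J$ times the sum of the tight blocks. A vector $v$ as in (7) is a real combination of tight blocks with all coefficients at least $J$. Round the coefficients down and add the fixed representation of the remainder. This writes $v$ as a nonnegative integer combination of tight blocks, which proves (7).

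Choose $\delta$ so small that every vector within $2\delta$ of $\mu$ in each coordinate lies in $\Gamma$. Event (6) fails with probability at most $2Tne^{-\delta^2s}$. Assume that it holds. Then $N\in\Gamma$, so $\Lambda(N)=y\cdot N$ and $F(N)\le y\cdot N+O(1)$.

Decompose $N$ by Lemma 1. The remainder contributes a nonnegative amount to $F(N)-y\cdot N$, and each block that is not tight contributes at least a positive constant. There are thus only $O(1)$ such blocks. Absorbing them into the remainder gives a vector $R\ge0$ with

$$|R|=O(1),\qquad N-R\in\mathcal L,\qquad F(R)+y\cdot(N-R)\le F(N).$$

For $1\le j<g$, choose $u_j\in\{0,\dots,Q-1\}^T$ so that

$$N(W_1\cup\dots\cup W_j)+u_j\equiv R\pmod Q .$$

Then $v_1-R,v_2,\dots,v_g$ all lie in $\mathcal L$. Each differs from the count vector of its window by $O(1)$. For large $s$ they therefore lie in $v^0+\Gamma$, and also $u_j\le s\mu/2$. By (7) and subadditivity,

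$$\sum_jF(v_j)\le F(R)+y\cdot(N-R)\le F(N).$$

(b) Take $\delta=\mu_{\min}/8$. Except with probability $2Te^{-\delta^2s^2/(2n)}$, every initial segment of the activities has a count vector within $\delta s/2$ of its mean. This implies (6).

Decompose $N=R+\sum_ax_aa$ by Lemma 1. For $1\le j<g$ put

$$\theta_j=\frac{(j+1/4)s}{n},\qquad u_j=\sum_a\lfloor\theta_jx_a\rfloor a-N(W_1\cup\dots\cup W_j).$$

The sum equals $\theta_jN+O(1)$, so $u_j$ is within $\delta s+O(1)$ of $s\mu/4$. Hence $0\le u_j\le s\mu/2$ for large $s$. The stages share out the blocks of the decomposition, and the last stage also receives $R$. Their total length is at most $F(N)$. ∎

The next lemma uses the partition product familiar from the theory of random orders (see Alon et al. 1994). Say that a network has *drift at most $z$* if every ideal $I$ differs from $\{1,\dots,|I|\}$ in at most $z$ activities.

LEMMA 3. *For $p>0$, the network $G(n,p)$ satisfies $\mathrm EZ\le(n+1)e^{2/p}$. It has drift at most $8/p$ with probability at least $1-(n+1)e^{-4/p}$.*

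**PROOF.** Let $\iota(I)$ count the pairs $i<j$ with $i\notin I$ and $j\in I$. The set $I$ is an ideal with probability $(1-p)^{\iota(I)}\le e^{-p\iota(I)}$.

If $I=\{i_1<\dots<i_t\}$, the numbers $i_l-l$ form a partition of the integer $\iota(I)$. Together with $t$, this partition determines $I$. For $\alpha>0$ we obtain

$$\sum_Ie^{-\alpha\iota(I)}\le(n+1)\prod_{l\ge1}\frac1{1-e^{-\alpha l}}=(n+1)\exp\sum_{l\ge1}\frac1{l(e^{\alpha l}-1)}\le(n+1)e^{2/\alpha}.$$

Taking $\alpha=p$ proves the first statement.

If $I$ differs from $\{1,\dots,|I|\}$ in more than $8/p$ activities, then $\iota(I)\ge16/p^2$. For such a set, $e^{-p\iota(I)}\le e^{-8/p}e^{-p\iota(I)/2}$. Summing with $\alpha=p/2$ proves the second statement. ∎

**PROOF OF THEOREM 3.** We first show that both kinds of network satisfy

$$\Pr(\text{Step 3 is reached})\le Cne^{-cw},\qquad \mathrm EZ\le(n+1)e^{Cw}, \tag{8}$$

for a suitable $w$. The first inequality is trivial when $w$ is bounded by a constant, so in proving it we may assume that $w$ is large.

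For a banded network let $w$ be its scale, and put $s=\lfloor w/3\rfloor$. Two neighbouring windows contain fewer than $w$ activities, so no activity is tied and Theorem 2(a) applies. An ideal other than the whole project is determined by its first missing activity and its intersection with the next $\lfloor\lambda w\rfloor$ activities. Thus $Z\le(n+1)2^{\lambda w}$.

For $G(n,p)$ put $w=\min(1/p,n)$. The bound on $\mathrm EZ$ follows from Lemma 3, or from $Z\le2^n$ if $w=n$. Let $s=\lfloor\gamma w\rfloor$ with $\gamma=\eta/(16e^2)$. At most $8s^2$ pairs can tie an activity of a given window. The number of arcs among these pairs has mean at most $8\gamma s$, so it reaches $\eta s/2$ with probability at most $e^{-\eta s/2}$. The network is therefore $s$-loose except with probability $ne^{-\eta s/2}$. Theorem 2(a) now gives (8).

Fix $\varepsilon$. If $Cne^{-cw}\le\varepsilon$, the algorithm stops in Step 2 with probability at least $1-\varepsilon$. Otherwise $e^w<(Cn/\varepsilon)^{1/c}$. Markov's inequality then gives, with probability at least $1-\varepsilon$,

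$$Z\le\frac{n+1}{\varepsilon}\Big(\frac{Cn}{\varepsilon}\Big)^{C/c}.$$

In both cases Theorem 1 completes the proof. ∎

For the lower bounds, order the activities of a feasible schedule by start time, breaking ties arbitrarily. Every prefix of this *start order* is an ideal. If $\varnothing=I_0\subset I_1\subset\dots\subset I_g$ are prefixes and $I_g$ is the whole project, then

$$\text{schedule length}\ \ge\ \sum_{j=1}^g\Lambda\big(N(I_j\setminus I_{j-1})\big)-gD. \tag{9}$$

Indeed, let $t_j$ be the latest start time in $I_j$, with $t_0=0$. The set $I_j\setminus I_{j-1}$ is processed within $[t_{j-1},t_j+D]$, and (5) applies.

LEMMA 4. *Let the mix be critical. There is a constant $c>0$ such that, if $w\ge1$ and $w/\sqrt n\to0$, then with probability tending to one over the classes, every network of drift at most $8w$ has $\mathrm{OPT}\ge F(N)+cn/w$.*

**PROOF.** Write two distinct optimal price vectors as $\bar y\pm\phi$. Then $\phi\ne0$, $\phi\cdot\mu=0$, and

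$$\Lambda(v)\ge\bar y\cdot v+|\phi\cdot v|\quad\text{for all }v\ge0 .$$

Let $\ell=\lceil Jw^2\rceil$ for a large constant $J$, and let $g=\lfloor n/\ell\rfloor$, which tends to infinity. Put $S_j=\phi\cdot N(\{(j-1)\ell+1,\dots,j\ell\})$. Apply (9) to the prefixes of an optimal schedule with sizes $\ell,2\ell,\dots,g\ell$ and $n$. The bound on the drift gives

$$\mathrm{OPT}\ge\bar y\cdot N+\sum_{j=1}^g|S_j|-C'gw,$$

where $C'$ does not depend on $J$.

The $S_j$ are independent. Each is a sum of $\ell$ independent, identically distributed variables with mean zero and variance $\sigma^2=\sum_\tau\mu_\tau\phi_\tau^2>0$. For large $J$, the central limit theorem gives $\Pr(|S_j|\ge\sigma\sqrt\ell/2)\ge1/2$. With probability tending to one, at least $g/3$ of these events occur, and then $\sum_j|S_j|\ge\sigma\sqrt J\,gw/6$. Choose $J$ so that also $\sigma\sqrt J/6\ge C'+1$. We obtain

$$\mathrm{OPT}\ge\bar y\cdot N+gw,\qquad\text{where } gw\ge n/(4Jw).$$

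Finally, $\Lambda(v)-\bar y\cdot v$ is Lipschitz and vanishes at $v=n\mu$. By (5), $F(N)\le\bar y\cdot N+O(1+|N-n\mu|)$. Since $\sqrt n=o(n/w)$, the error term is $o(n/w)$ with probability tending to one. ∎

**PROOF OF THEOREM 4.** We use the supposed algorithm to decide whether a graph $G_0$ with at least $k$ vertices has a clique of size $k\ge2$.

*(i) The network.* Form $G$ by adding $k$ pairwise nonadjacent vertices, each adjacent to all vertices of $G_0$. Any $(k+1)$-clique of $G$ contains a $k$-clique of $G_0$. Let $G$ have $\nu\ge k+2$ vertices and $m$ edges, and set

$$q=k\nu+m,\qquad B=q^5,\qquad w=q^6,\qquad M=q^{10},\qquad g=q^4,\qquad n=gM=q^{14}.$$

Instances with bounded $q$ are solved directly. All error terms below refer to $q\to\infty$ and are uniform in the graph.

For $1\le j<g$, *gate* $j$ consists of the activities $jM+1,\dots,jM+2w$. Cut it into $2q$ *bundles* of $B$ consecutive activities. First comes a *group* of $k$ bundles for each vertex of $G$. Then come $q$ *spacer* bundles, and finally one bundle for each edge.

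There is a *long arc* $(i,i')$ whenever $i'-i\ge5w$. Each gate also has the following *gate arcs*:

- from each activity in the group of a vertex to each activity in the bundles of its incident edges;
- from each activity before the gate to each activity in an edge bundle or after the gate;
- from each activity in a vertex group to each activity after the gate.

Every gate arc passes over the $w$ spacer activities. The network is therefore 5-banded. Its drift is at most $5w$, because the last member of an ideal lies fewer than $5w$ positions after its first missing activity.

Given a feasible schedule, let $X_j$ be the $k+1$ vertices whose groups in gate $j$ are exhausted first in the start order. Suppose that $G_0$ has a $k$-clique. In parts (ii)–(vi) we prove the following.

CLAIM. *With probability tending to one over the classes, in every feasible schedule of length at most $\mathrm{OPT}+n^{1/3}$ some $X_j$ is a clique of $G$.*

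*(ii) A list that separates related activities.* Order the vertices of $G$ with the $k$-clique first, the added vertices next, and the rest last. The $l$th vertex has at least $\min(l-1,k)$ earlier neighbours. The number $m_l$ of edges among the first $l$ vertices thus satisfies $m_l\ge kl-\binom{k+1}2$ for all $0\le l\le\nu$.

In each gate, rearrange the vertex groups in this order, and sort the edge bundles by their later endpoints. Call the resulting order of all activities *the list*. Each activity moves fewer than $w$ positions, so the ends of a long arc are more than $3w$ apart in the list. Put

$$\kappa=q+k(\nu-1)-\binom{k+1}2=q+k(\nu-k-2)+\binom{k+1}2 .$$

In the list, every gate arc passes over at least $\kappa$ entire bundles of its gate. An arc from a vertex group to an edge whose later endpoint is the $l$th vertex passes over at least $k(\nu-l)+q+m_{l-1}\ge\kappa$ bundles. An arc from before the gate passes over at least $k\nu+q\ge\kappa$. An arc to an activity after the gate passes over at least $q+m_\nu\ge\kappa$.

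*(iii) Typical data.* Except with probability $2Tn^2e^{-2q}$, every set of $l$ consecutively numbered activities has a count vector within $\sqrt{ql}$ of $l\mu$. By Lemma 4 and (5), with probability tending to one we also have

$$\mathrm{OPT}\ge\Lambda(N)+cq^8. \tag{10}$$

Assume that both events hold. Each bundle then has count vector $B\mu+O(q^3)$.

Let $P(x)$ be the count vector of the first $\lfloor x\rfloor$ activities in the list. It differs from the corresponding vector for the original numbering by $O(q^4)$. We therefore have

$$P(jM+z)=P(jM)+z\mu+o(B)\qquad(1\le j<g,\ 0\le z\le2w), \tag{11}$$

$$P(x')-P(x)=(x'-x)\mu+o(w)\qquad(|x'-x|\le M), \tag{12}$$

$$P(jM)=(j/g)N+O(q^{15/2}). \tag{13}$$

*(iv) A schedule that shows no clique.* Take a feasible schedule of length at most $\mathrm{OPT}+n^{1/3}$, and suppose that no $X_j$ is a clique. Let $I_j$ be the shortest prefix of its start order that contains all activities before gate $j$ and at least $k+2$ entire vertex groups of that gate.

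The last activity of $I_j$ lies before the gate or in a vertex group, and none of its successors is in $I_j$. So $I_j$ contains nothing after the gate. If the last activity lies before the gate, $I_j$ meets no edge bundle. Otherwise that activity exhausts the $(k+2)$th group, and $I_j$ can meet only the bundles of edges inside $X_j$. There are at most $\binom{k+1}2-1$ of these.

Thus $I_j$ consists of everything before the gate, $k+2$ vertex groups, and a subset of at most $\kappa-1$ further bundles. With $\beta=k(k+2)B$, the vector $V_j=N(I_j)$ satisfies

$$\beta\mu-o(B)\ \le\ V_j-P(jM)\ \le\ \big(\beta+(\kappa-1)B\big)\mu+o(B). \tag{14}$$

Note that $\beta+\kappa B\le2w$, since $m\ge\binom{k+1}2$. Put $V_0=0$ and $V_g=N$. As $n^{1/3}+gD=o(q^5)$, inequality (9) gives

$$\sum_{j=1}^g\Lambda(V_j-V_{j-1})\le\mathrm{OPT}+o(q^5).$$

*(v) A shorter schedule.* For $0\le j\le g$ define

$$V'_j=\big\lfloor(1-q^{-3})V_j+q^{-3}(j/g)N\big\rfloor .$$

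By (13) and (14), $V'_j-V_j=O(q^{9/2})=o(B)$. Hence (14) also holds for $V'_j$. Together with (12), this shows that $V'_j-V'_{j-1}=M\mu+O(w)$, which is positive. Convexity and (10) give

$$\sum_j\Lambda(V'_j-V'_{j-1})\le(1-q^{-3})\,\mathrm{OPT}+q^{-3}\Lambda(N)+o(q^5)\le\mathrm{OPT}-cq^5+o(q^5). \tag{15}$$

For each $j$, take an optimal solution $(x_a)$ of (4) for $V'_j-V'_{j-1}$. Create $\lfloor x_a\rfloor$ copies of each block $a$, and give the $i$th copy the label $j-1+i/x_a$. Cover the $O(1)$ leftover activities by single slots with label $j$. Run all these pieces one after another in order of their labels. Their total length is at most the left side of (15) plus $O(g)$, which is less than OPT.

Fill the slots of each class in time order, using the activities of that class in list order. The resource constraints hold. We shall show that every arc leads to a piece with a strictly larger label. The schedule is then feasible, and this contradiction proves the Claim.

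*(vi) Precedence feasibility.* Extend $V'_j$ to an increasing function $V'(t)$ on $[0,g]$ by linear interpolation. Only $O(1)$ pieces share any label. An activity of class $\tau$ at list position $x$ therefore receives a label $t$ with $P_\tau(x)=V'_\tau(t)+O(1)$.

Suppose that an arc leads from this activity to one of class $\tau'$ at list position $x'$ whose label is at most $t$. Then

$$P_\tau(x)\ge V'_\tau(t)-O(1),\qquad P_{\tau'}(x')\le V'_{\tau'}(t)+O(1). \tag{16}$$

By (12) and (14),

$$P(tM)-o(w)\le V'(t)\le P(tM)+2w\mu+o(w).$$

Since $P$ is monotone, (12) and (16) imply

$$x\ge tM-o(w),\qquad x'\le tM+2w+o(w).$$

Thus $x'-x<3w$, and the arc is not a long arc.

So it is a gate arc, say of gate $j$. It passes over the spacer, so the last two inequalities give $|t-j|M=O(w)$. The slopes of $V'$ are $M\mu+O(w)$, and $w^2/M=o(B)$. Hence

$$V'(t)=V'_j+(t-j)M\mu+o(B).$$

Put $z=\max(x-jM,0)$ and $z'=\min(x'-jM,2w)$. By monotonicity, (16) remains true when $x$ and $x'$ are replaced by $jM+z$ and $jM+z'$. Now (11) and (14) give

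$$z\ge\beta+(t-j)M-o(B),\qquad z'\le\beta+(\kappa-1)B+(t-j)M+o(B).$$

Therefore $z'-z<\kappa B$. This contradicts part (ii), and the Claim is proved.

*(vii) The decision procedure.* The mix need not be rational. We try every probability vector whose entries are multiples of $2^{-\lceil2\log_2n\rceil}$. There are polynomially many. For one of them, the distribution of $n$ independent draws is within total variation distance $O(1/n)$ of the true one.

For each vector, draw the classes and run the supposed algorithm. Answer yes only if it returns a feasible schedule in which some $X_j$ is a clique. Such an answer is always correct. If $G_0$ has a $k$-clique, the answer is yes with probability at least $\rho-o(1)$. Repetition places the clique problem in RP, so NP = RP. ∎

**PROOF OF THEOREM 5.** (a) If $w=O(\log n)$, apply Lemma 3, Markov's inequality and Theorem 1. If $w/\sqrt n\to\infty$, take $s=\lfloor\gamma\min(w,n)\rfloor$ as in the proof of Theorem 3. The network is $s$-loose with probability tending to one, and $s^2/n\to\infty$. Theorem 2(b) applies.

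(b) Lemmas 3 and 4 give $\mathrm{OPT}\ge F(N)+cn/w$. Since $w=o(n/w)$, every node with $t\le Dw$ has a bound below OPT in Step 4. By the induction in the proof of Theorem 1, every state that can be reached by time $Dw$ is saved.

The number of arcs among the first $\lfloor w/2\rfloor$ activities is binomial with mean at most $w/8$. With probability tending to one it is at most $w/4$, and then at least $w/5$ of these activities have no predecessor. Any subset of them can be completed serially by time $Dw$. Distinct subsets give distinct states, so at least $2^{w/5}$ states are saved. ∎
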